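# Deadlock-Free Distributed Control for Multicopters at Positive Density in Zones-Based Airspace with Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract**—A potential-field controller is constructed that has no stable deadlock in confined airspace, even when the number of multicopters is proportional to the volume. The airspace is any finite face-connected union of cubic zones in dimension $d\ge2$. A thin margin around the no-fly zones and the zone corners (edges in 3-D) is closed to traffic. For a fixed ratio of avoidance radius to safety radius, the zone side and the detection radius are large constant multiples of the safety radius, independent of the fleet and the airspace. From almost every conflict-free initial state respecting a fixed zone capacity, a static feedback without communication, IDs or priorities brings all multicopters safely to goals in distinct zones, away from the zone faces. The same interaction law completes arbitrary prescribed finite routes, with each multicopter confined to its route and leaving at its end. With a small synchronized random dither, the routes are completed from every such initial state, with high probability, in time polynomial in the total route length, the initial potential and the inverse speed limit. The fleet size is optimal up to a constant factor, although the constants are far from practical.

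## I. Introduction

Low-altitude traffic is expected to use structured airspace, in which a planner gives each vehicle a chain of regions and the vehicles resolve conflicts among themselves [1], [2]. Fu, Quan, Li and Cai [1] studied one link of such a chain. In their controller, every multicopter is attracted to a destination line and repelled by its neighbors. Their key observation is that an undesired equilibrium is destabilized by rotating the fleet rigidly. This argument takes place in the unbounded plane. It does not keep a multicopter inside its assigned regions or outside the no-fly zones.

Navigation functions solve the corresponding problem for one vehicle [3]. The multi-vehicle designs in [4], [5] use the positions of the whole team and do not treat obstacles. Confined environments have been handled by one-way traffic [6], priorities [7], shared trajectories [8], or messages between cells [9]. Circulating fields are added to harmonic guidance in [10], and diffusion is used to leave local minima in [11]. Deadlocks of barrier-function controllers are analyzed in [12]. The recent communication-free controller of [13] has parameters independent of the population, but its guarantee assumes that conflicts can be resolved by speed changes and excludes head-on encounters. No earlier potential field with bounded interaction range appears to have been proved free of spurious local minima among obstacles at positive density.

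Confinement causes two problems. *The first problem is jamming.* Vehicles pressed together can form a rigid cluster, and a cluster wedged against walls cannot rotate. *The second problem is gridlock.* Clusters can be kept small by limiting the occupancy of each zone, but then full zones can wait for one another forever.

In this paper, both problems are solved by one Lyapunov-like function. Under the restrictions in the abstract, which are made precise below, the controller has the following properties.

- *Composition of guidance laws.* Single-vehicle potentials satisfying four local conditions are combined into a fleet potential whose only local minimum is the goal configuration (Theorem 1).
- *Obstacles of any topology.* Such potentials exist, with uniform constants, in every connected airspace made of zones (Theorem 2).
- *Arbitrary routes.* Prescribed chains of zones are completed without gridlock, including chains that cross, oppose each other or form cycles (Theorem 3).
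- *Capacity of optimal order.* Every zone may be occupied initially, and the zones need not grow with the fleet.
- *Polynomial time.* With a common clock and a small dither, route completion has a polynomial time bound with high probability (Theorem 4).

Several ideas are borrowed. The rotation test comes from [1], and is applied here to small clusters. Treating congestion as a pressure follows crowd models, where rigid disks can jam while the continuum model does not [14], and is related to back-pressure routing [15]. The new element is an interaction for finitely many vehicles that obeys a maximum principle: *at a stable equilibrium, a zone of greatest pressure is almost empty of vehicles still en route.*

## II. Problem Formulation

### A. Multicopter Control Model

*1) Position Model:* As in [1], $M$ multicopters in $\mathbb R^d$, $d\ge2$, obey
$$\dot p_i=v_i,\qquad \dot v_i=-l_i(v_i-v_{\mathrm c,i}),\tag{1}$$
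where $l_i>0$, $\|v_{\mathrm c,i}\|\le v_{\mathrm m,i}$ and $\|v_i(0)\|\le v_{\mathrm m,i}$. Write $\operatorname{sat}(v,a)=v\min\{1,a/\|v\|\}$, with $\operatorname{sat}(0,a)=0$.

*2) Filtered Position Model:* The filtered position $\xi_i=p_i+v_i/l_i$ satisfies
$$\dot\xi_i=v_{\mathrm c,i},\qquad \|\xi_i-p_i\|\le r_{\mathrm v}:=\max_j v_{\mathrm m,j}/l_j .$$
Put $\xi=(\xi_1,\dots,\xi_M)$ and $\rho_{ij}=\|\xi_i-\xi_j\|$.

*3) Safety Radius and Zone Model:* The safety radius $r_{\mathrm s}$ is at least the physical radius plus $r_{\mathrm v}$, so $\rho_{ij}>2r_{\mathrm s}$ excludes a collision. The avoidance radius is $r_{\mathrm a}>r_{\mathrm s}$, and $R=r_{\mathrm a}+r_{\mathrm s}$. Each multicopter knows the zone map and its own state. It measures the filtered positions of the others within the detection radius $r_{\mathrm d}$.

The side of a zone is the unit of length. *Zone* $c\in\mathbb Z^d$ is the cube $c+[-\frac12,\frac12]^d$. A *grid plane* is a hyperplane on which one coordinate is a fixed half-integer. The set $\Sigma$ consists of the points on two nonparallel grid planes. These are the zone corners for $d=2$ and the zone edges for $d=3$.

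### B. Problem Formulation

A function is called *regular* if it is $C^3$ and locally subanalytic. All regular functions constructed below are obtained from piecewise polynomials and analytic functions by arithmetic operations, composition and integration in one variable.

Multicopter $i$ has a bounded open flight region $\Omega_i$, a goal $g_i\in\Omega_i$, and a regular *guidance potential* $\phi_i:\Omega_i\to\mathbb R$ tending to $+\infty$ at $\partial\Omega_i$.

**Assumption 1.** There are constants $0<\gamma\le\frac14$ and $\Gamma\ge1$ such that the following hold for all $i$.

(a) $\operatorname{dist}(\Omega_i,\Sigma)\ge\gamma$.

(b) $\|\nabla^2\phi_i\|\le\Gamma(1+\|\nabla\phi_i\|^2)$.

(c) For every $x\in\Omega_i$ there is a vector $e$ with $\|e\|\le1$, parallel to every grid plane within distance $\gamma/2$ of $x$, such that
$$e^{\mathrm T}\nabla\phi_j(y)\ge\gamma\|\nabla\phi_j(y)\|-\Gamma$$
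for all $j$ and all $y\in\Omega_j$ with $\|y-x\|\le\gamma/4$.

(d) If $\|\nabla\phi_i(x)\|\le\gamma$, then either $\nabla^2\phi_i(x)$ has an eigenvalue at most $-\gamma$, or $\|x-g_i\|\le\Gamma\|\nabla\phi_i(x)\|$.

**Assumption 2.** $R^2\le r_0r_{\mathrm s}$ and $r_{\mathrm d}\ge2\sqrt d+2r_{\mathrm v}$, where $r_0=r_0(d,\gamma,\Gamma)$ is given in (3).

**Objective.** Design $v_{\mathrm c,i}$ from local measurements so that $\xi_i\in\Omega_i$ and $\rho_{ij}>2r_{\mathrm s}$ at all times, and $p_i\to g_i$. The parameters must not depend on $M$ or on the extent of the airspace.

**Remark 1.** Condition (d) says that a lone multicopter meets no spurious minimum. Condition (c) says that nearby walls admit a common retreat direction along any nearby zone face. Assumption 1 remains true if $\gamma$ is decreased or $\Gamma$ is increased, and it is verified in Section IV. In physical units, Assumption 2 asks for a zone side of at least $R^2/(r_0r_{\mathrm s})$.

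## III. Zones-Based Flight Control for Multiple Cooperative Multicopters

Three terms are added to the usual attraction and repulsion. A barrier on each zone's load keeps clusters small. A weak repulsion of longer range makes every close contact carry a definite force. A weak ridge on each zone face prevents two multicopters from resting halfway across it.

### A. Preliminaries

Set
$$K=2d+3,\quad n=3^dK,\quad \delta=\frac1{2n},\quad \mu=\frac{\gamma}{12\Gamma},\quad \eta=\frac{\mu}{2n},\quad B=\Gamma\Big(1+\frac{4n^2\Gamma^2}{\gamma^2}\Big).$$
Fix an even, piecewise polynomial $C^3$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

**Lemma 1.** There are $w=w(d,\gamma,\Gamma)\in(0,\gamma/4]$ and a regular function $\theta:\mathbb R^d\to[0,2]$ such that:

(i) $\|\nabla\theta\|\le\mu$ and $\nabla^2\theta\preceq\mu I$;

(ii) $\nu^{\mathrm T}\nabla^2\theta\,\nu=-(B+1)$ within distance $w$ of a grid plane with unit normal $\nu$;

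(iii) $\theta=1$ at distance at least $\gamma/2$ from all grid planes.

*Proof.* Let $f(0)=f'(0)=0$ and $f''(t)=-(B+1)\chi(t/w)$. On $[-\frac12,\frac12]$ one has $f''\le0$ and $|f|,|f'|\le2(B+1)w$. Define a $1$-periodic function by $\vartheta(\frac12+t)=\chi(4t/\gamma)f(t)$ for $|t|\le\frac12$. As $w\to0$, the functions $\vartheta$, $\vartheta'$ and the positive part of $\vartheta''$ are uniformly $O(w)$. Hence $\theta(x)=1+\sum_k\vartheta(x_k)$ has all three properties for small $w$. $\square$

Next choose a piecewise polynomial $C^3$ ramp $H$ with $H(-1)=0$. Its derivative is even, supported in $[-1,1]$, constant on $[-1+\delta,1-\delta]$, nonincreasing on $[0,\infty)$, and has integral $1$. Then
$$H(t)+H(-t)=1,\qquad 0\le H'\le1,\qquad H''(t)\le0\ \text{ whenever }H(t)>\delta.\tag{2}$$
The last property follows from $H(-1+\delta)\le\delta$. The functions
$$\psi_c(x)=\prod_{k=1}^dH\Big(\frac{1/2-|x_k-c_k|}{w}\Big),\qquad c\in\mathbb Z^d,$$
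form a regular partition of unity, and $\psi_c(x)=0$ when $\|x-c\|_\infty\ge\frac12+w$.

The constant in Assumption 2 is
$$r_0=\min\Big\{\frac{\delta w}{n},\ \frac{\eta\gamma^3}{4Bn^3}\Big\}.\tag{3}$$
Since $R<R^2/r_{\mathrm s}$, that assumption gives
$$nR<\delta w,\qquad 2Bn^3R^2<\eta\gamma^3r_{\mathrm s}.\tag{4}$$

### B. Lyapunov-Like Function Design and Analysis

The *load* of zone $c$ is $m_c=\sum_i\psi_c(\xi_i)$. The *admissible set* is
$$\mathcal X=\{\xi:\ \xi_i\in\Omega_i,\ \ \rho_{ij}>2r_{\mathrm s},\ \ m_c<K\ \text{ for all }i\ne j\text{ and }c\}.$$
The load condition holds, for example, if all $\rho_{ij}\ge2\sqrt d$. It also holds if the multicopters lie in the cubes $c+[-\frac14,\frac14]^d$, with at most $2d+2$ in each.

Define
$$V_{\mathrm m}(\rho)=\frac{(R-\rho)_+^4}{\rho-2r_{\mathrm s}}+\eta(\gamma-\rho)_+^4,\qquad G(m)=\frac{(m-K+1)_+^4}{K-m},$$
$$V_1(\xi)=\sum_i\big(\phi_i(\xi_i)+\theta(\xi_i)\big)+\sum_{i<j}V_{\mathrm m}(\rho_{ij})+\sum_cG(m_c).\tag{5}$$
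The two summands of $V_{\mathrm m}$ are called the *strong* and *weak* repulsions. Both are nonincreasing. The function $V_1$ is regular on $\mathcal X$. Its sublevel sets are compact, since its terms are bounded below and each constraint has a barrier.

The *pressure* of zone $c$ is $\lambda_c=G'(m_c)\ge0$. It is positive exactly when $m_c>2d+2$, and $G''(m_c)=0$ when it vanishes. At a given state, put $P(x)=\sum_c\lambda_c\psi_c(x)$, with the pressures frozen. Then
$$\nabla_iV_1=\nabla(\phi_i+\theta+P)(\xi_i)+\sum_{j\ne i}V_{\mathrm m}'(\rho_{ij})\frac{\xi_i-\xi_j}{\rho_{ij}}.\tag{6}$$
For a displacement $\alpha=(\alpha_1,\dots,\alpha_M)$, split $\alpha_i-\alpha_j$ into components $\alpha_{ij}^\parallel$ and $\alpha_{ij}^\perp$ along and across $\xi_i-\xi_j$. Then
$$\begin{aligned}\alpha^{\mathrm T}\nabla^2V_1\,\alpha={}&\sum_i\alpha_i^{\mathrm T}\nabla^2(\phi_i+\theta+P)(\xi_i)\,\alpha_i\\&+\sum_{i<j}\Big(V_{\mathrm m}''(\rho_{ij})\|\alpha_{ij}^\parallel\|^2+\frac{V_{\mathrm m}'(\rho_{ij})}{\rho_{ij}}\|\alpha_{ij}^\perp\|^2\Big)\\&+\sum_cG''(m_c)\Big(\sum_i\nabla\psi_c(\xi_i)^{\mathrm T}\alpha_i\Big)^2.\end{aligned}\tag{7}$$
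Neither $\lambda_c$ nor $G''(m_c)$ is bounded on $\mathcal X$. The proof therefore uses displacements that preserve every load to first order, so that the last line of (7) vanishes. These are called *neutral*.

**Lemma 2.** Let $\xi\in\mathcal X$.

(i) Suppose $\psi_a(\xi_i)>0$. At most one grid plane is within $\gamma/2$ of $\xi_i$. If there is none, then $\psi_a=1$ on the ball $\|y-\xi_i\|\le\gamma/4$. Otherwise that plane separates $a$ from a face neighbor $b=a-\nu$, and on this ball
$$\psi_a(y)=H(t(y)/w),\qquad \psi_b=1-\psi_a,\qquad t(y)=\tfrac12+\nu^{\mathrm T}(y-a).$$

(ii) Each cube $a+[-1,1]^d$, $a\in\mathbb Z^d$, contains fewer than $n$ multicopters. So does each ball of radius $\frac12$.

(iii) The weak repulsion contributes a vector of norm at most $\mu$ to (6). Its contribution to (7) from any set of pairs is at most $\mu\|\alpha\|^2$.

*Proof.* (i) Parallel grid planes are at least one unit apart. Two nonparallel ones within $\gamma/2$ would give $\operatorname{dist}(\xi_i,\Sigma)<\gamma$. Every plane farther than $\gamma/2$ from $\xi_i$ is farther than $w$ from the ball. Thus at most one factor of $\psi_a$ varies on the ball, and the others equal $1$.

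(ii) A multicopter in the cube puts its whole weight on the $3^d$ zones with $\|c-a\|_\infty\le1$. Their total load is less than $n$. Every ball of radius $\frac12$ lies in such a cube.

(iii) The first two derivatives of $\eta(\gamma-\rho)_+^4$ are at most $\eta$ in absolute value, and the first is nonpositive. Each multicopter has fewer than $n$ neighbors within $\gamma$. The two bounds are therefore $n\eta$ and $2n\eta\|\alpha\|^2$. $\square$

### C. Controller Design

Each multicopter applies
$$v_{\mathrm c,i}=-\operatorname{sat}(\nabla_iV_1,\ v_{\mathrm m,i}).\tag{8}$$

**Remark 2.** The feedback (8) is static and locally Lipschitz. By Lemma 2(i), it needs the loads of at most two zones. Every multicopter contributing to those loads has its filtered position within $(1+2w)\sqrt d<2\sqrt d$ of $\xi_i$, and so is detected. The identities, goals and routes of other multicopters are not used.

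### D. Stability Analysis

Call $\xi\in\mathcal X$ *nearly stable* if $\|\nabla_iV_1\|\le\mu$ for all $i$ and $\nabla^2V_1\succeq-\mu I$. Call multicopter $i$ *near its goal* if $\|\xi_i-g_i\|\le\gamma/4$.

**Lemma 3 (maximum principle).** Under Assumptions 1–2, every nearly stable state satisfies one of the following.

(i) All pressures vanish, and every multicopter is near its goal.

(ii) The interior of some zone contains two multicopters that are near their goals.

*Proof.* Let $a$ be any zone of greatest pressure. Call multicopter $i$ *heavy* if $\psi_a(\xi_i)>2\delta$. On the ball of Lemma 2(i) around a heavy multicopter, $P$ is constant or equals $\lambda_b+(\lambda_a-\lambda_b)H(t/w)$. Since $\lambda_a\ge\lambda_b$, property (2) gives
$$\nabla^2P(y)\preceq0\quad\text{at every point of this ball with }\psi_a(y)>\delta.\tag{9}$$

*Step 1: A heavy multicopter has no neighbor closer than $R$.*

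Join $j$ and $k$ when $\rho_{jk}<R$. Let $S$ be the component of a heavy multicopter $i$, and suppose $|S|\ge2$. A connected set of $n$ multicopters would lie in a ball of radius $nR<\frac12$. Hence $|S|<n$ by Lemma 2(ii), and $S$ has diameter less than $nR<\delta w$. In particular, $S$ lies in the ball of radius $\gamma/4$ about $\xi_i$. There $\psi_a$ is $1/w$-Lipschitz, so (9) holds at every member of $S$.

Take $e$ from Assumption 1(c) at $\xi_i$. Multiply (6) by $e^{\mathrm T}$ and sum over $S$. The strong repulsions cancel, and $e^{\mathrm T}\nabla P=0$ on the ball. Each of $\nabla_jV_1$, $\nabla\theta$ and the weak repulsion has norm at most $\mu$. Therefore
$$\gamma\sum_{j\in S}\|\nabla\phi_j(\xi_j)\|\le n(\Gamma+3\mu)\le2n\Gamma .$$
Assumption 1(b) yields
$$\|\nabla^2\phi_j(\xi_j)\|\le B,\qquad j\in S.\tag{10}$$
The derivation of (10) is also valid when $S=\{i\}$.

Choose $j,k\in S$ with $\rho_{jk}<R$. Choose a skew-symmetric matrix $J$ with $\|J\|=1$ and $\|J(\xi_j-\xi_k)\|=\rho_{jk}$, which is possible because $d\ge2$. Let $z$ be the mean of the positions $\xi_q$, $q\in S$, with weights $H'(t(\xi_q)/w)$. If all these weights vanish, or $\psi_a=1$ on the ball, take $z=\xi_i$. Set
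$$\alpha_q=J(\xi_q-z)\quad(q\in S),\qquad \alpha_q=0\quad(q\notin S).$$
The choice of $z$ makes $\alpha$ neutral. Also $\|\alpha\|^2\le n^3R^2$.

Pairs inside $S$ have $\alpha^\parallel=0$, so their terms in (7) are nonpositive. Since $2r_{\mathrm s}<\rho_{jk}<\gamma/2$, the chosen pair contributes
$$\rho_{jk}V_{\mathrm m}'(\rho_{jk})\le-2r_{\mathrm s}\cdot4\eta(\gamma/2)^3=-\eta\gamma^3r_{\mathrm s}.$$
Pairs with exactly one member in $S$ have only weak repulsion. Lemma 1(i), Lemma 2(iii), (9), (10) and (4) now give
$$\alpha^{\mathrm T}\nabla^2V_1\,\alpha+\mu\|\alpha\|^2\le(B+3\mu)n^3R^2-\eta\gamma^3r_{\mathrm s}<0.$$
This contradicts near stability. Thus the strong repulsion makes no contribution to (6) or (7) for any pair containing a heavy multicopter.

*Step 2: A heavy multicopter with $\|\xi_i-a\|_\infty<\frac12-w$ is near its goal.*

All $\psi_c$ are constant near $\xi_i$, so (6) gives $\|\nabla\phi_i(\xi_i)\|\le3\mu\le\gamma$. Suppose $\nabla^2\phi_i(\xi_i)$ has an eigenvalue at most $-\gamma$. Moving $i$ alone along a corresponding unit eigenvector is neutral, and makes (7) at most $-\gamma+2\mu<-\mu$. This is impossible, so Assumption 1(d) gives $\|\xi_i-g_i\|\le3\mu\Gamma=\gamma/4$.

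*Step 3: There are at most $2d$ other heavy multicopters.*

Each of them is within $w$ of one of the $2d$ face planes of $a$. Suppose two, $i$ and $j$, belong to the same face, with normal $\nu$. Choose $(s_i,s_j)\ne(0,0)$ such that
$$s_iH'(t(\xi_i)/w)+s_jH'(t(\xi_j)/w)=0.$$
The displacement $\alpha_i=s_i\nu$, $\alpha_j=s_j\nu$, with all others fixed, is neutral. By Lemma 1(ii), Lemma 2(iii), (9) and (10),
$$\alpha^{\mathrm T}\nabla^2V_1\,\alpha\le\big(B-(B+1)+\mu\big)\|\alpha\|^2<-\mu\|\alpha\|^2,$$
a contradiction.

If all pressures vanish, the last line of (7) vanishes for every displacement. Moving one multicopter along $\nu$ then gives the same contradiction. In that case no heavy multicopter is within $w$ of a face.

*Step 4: Counting the load.*

Let $A$ be the number of multicopters covered by Step 2. Fewer than $n$ multicopters contribute to $m_a$, and those that are not heavy contribute at most $2\delta$ each. Hence
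$$m_a\le A+2d+2\delta n=A+2d+1.$$
If $\lambda_a>0$, then $m_a>2d+2$. Thus $A\ge2$, which is (ii).

Otherwise every zone has greatest pressure. By Lemma 2(i), each multicopter has weight at least $\frac12>2\delta$ in some zone. Steps 2 and 3, applied to that zone, give (i). $\square$

The next lemma uses two standard results.

- A gradient trajectory of a $C^1$ subanalytic function has finite length if it remains in a compact subset of the domain [16].
- If an equilibrium of a $C^2$ vector field has an eigenvalue with positive real part, it has a neighborhood in which the points whose forward orbits never leave lie on a $C^1$ manifold of positive codimension [17, Theorem III.7].

**Lemma 4.** Under (8), every solution starting in $\mathcal X$ stays in $\mathcal X$ and converges to a critical point of $V_1$. For almost every initial state, the Hessian at the limit is positive semidefinite.

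*Proof.* Along solutions,
$$\dot V_1=-\sum_i(\nabla_iV_1)^{\mathrm T}\operatorname{sat}(\nabla_iV_1,v_{\mathrm m,i})\le-\|\dot\xi\|^2.\tag{11}$$
Compactness of the sublevel sets gives invariance and global existence. The invariant set theorem gives $\nabla V_1\to0$. The saturation is therefore eventually inactive, and [16] gives convergence.

Near a critical point, (8) is the gradient flow. Cover the critical points having a negative Hessian eigenvalue by countably many neighborhoods from [17]. A solution converging to such a point lies on one of the corresponding manifolds at some integer time. The flow maps have locally Lipschitz inverses, so the preimages of these manifolds have measure zero. $\square$

The composition theorem follows.

**Theorem 1.** Let Assumptions 1–2 hold. Suppose the goals lie in distinct zones, at distance at least $\gamma$ from all grid planes. Then, for every $M$:

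(i) $\mathcal X$ is forward invariant under (8);

(ii) $g=(g_1,\dots,g_M)$ is the only critical point of $V_1$ with positive semidefinite Hessian;

(iii) for almost every $\xi(0)\in\mathcal X$, one has $p_i(t)\to g_i$ and $v_i(t)\to0$ for all $i$.

*Proof.* Part (i) is in Lemma 4. A critical point with positive semidefinite Hessian exists, since $V_1$ attains its minimum. Apply Lemma 3 to any such point. A multicopter near its goal is in the interior of its goal's zone, so alternative (ii) is impossible.

Thus all pressures vanish, all $\rho_{ij}\ge3\gamma/2$, and every multicopter is at least $3\gamma/4$ from the grid planes. Only the $\phi_i$ then contribute to (6) and (7). Hence $\nabla\phi_i(\xi_i)=0$ and $\nabla^2\phi_i(\xi_i)\succeq0$, and Assumption 1(d) gives $\xi_i=g_i$. This proves (ii).

By Lemma 4, $\xi\to g$ from almost every initial state. Then $v_{\mathrm c,i}\to0$, so (1) gives $v_i\to0$ and $p_i\to g_i$. $\square$

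## IV. Applications and Discussion

Fix a margin $0<\epsilon\le\frac18$. In this section, $\gamma$ and $\Gamma$, and therefore $r_0$, depend only on $d$ and $\epsilon$.

### A. Free Flight Among Obstacles

Let any finite, face-connected set of zones be available for flight. Let $F$ be the union of $\Sigma$ and all other zones.

**Theorem 2.** There are constants $\gamma\le\epsilon/8$ and $\Gamma$, depending only on $d$ and $\epsilon$, with the following property. Every such airspace has a flight region $\Omega$ with
$$\{\operatorname{dist}(\cdot,F)\ge\epsilon\}\subset\Omega\subset\{\operatorname{dist}(\cdot,F)>\epsilon/8\}.$$
For any goals in distinct available zones, at distance at least $\epsilon$ from the grid planes, there are potentials $\phi_i$ on $\Omega$ satisfying Assumption 1. Each $\phi_i$ depends only on $\Omega$ and $g_i$. Consequently, under Assumption 2, the controller (8) brings all multicopters to their goals from almost every admissible state, without conflict and without entering $F$.

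*Proof.* Constants in this proof depend only on $d$ and $\epsilon$.

*The region.* Mollify $\min\{\operatorname{dist}(\cdot,F),\frac12\}$ with a nonnegative smooth kernel of radius $\epsilon/8$. Up to integer translation, only finitely many functions can arise on a cube $c+[-2,2]^d$. By Sard's theorem, some $\tau\in(\epsilon/4,\epsilon/2)$ is a regular value of all these functions and of their restrictions to grid planes. Let $D$ be the mollified function minus $\tau$. It is $1$-Lipschitz.

The set $\{\operatorname{dist}(\cdot,F)\ge\epsilon\}$ is connected. Indeed, its part in each available zone is star-shaped about the center and contains the midpoints of the faces shared with available zones. Let $\Omega$ be the component of $\{D>0\}$ containing it. The stated inclusions and condition (a) follow.

By compactness there is a uniform $\kappa>0$ such that $\|\nabla D\|\ge\kappa$ wherever $|D|\le\kappa$. If such a point is also within $\kappa$ of a grid plane, the same bound holds for the component of $\nabla D$ parallel to that plane. In particular, $\partial\Omega$ is uniformly smooth.

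*The potential.* The construction is a variant of harmonic path planning [18], using Varadhan's logarithmic transformation [19]. Let $u>0$ be the Dirichlet Green function of $1-\Delta$ on $\Omega$ with pole $g_i$. Away from the pole, $\phi=-\log u$ is analytic and
$$\Delta\phi=\|\nabla\phi\|^2-1.$$
Thus $\|\nabla\phi\|\le\frac12$ forces a Hessian eigenvalue at most $-3/(4d)$. This gives (d) wherever $u$ is left unchanged.

To remove the pole, write $u=E(r)-h$. Here $r=\|x-g_i\|$, $E$ is the positive decreasing fundamental solution, and $\Delta h=h$. Since $\operatorname{dist}(g_i,\partial\Omega)\ge\epsilon/4$, the maximum principle gives $0\le h\le E(\epsilon/4)$. The derivatives of $h$ are therefore uniformly bounded for $r\le\epsilon/8$. For small $s$, replace $u$ by
$$\tilde u=\tilde E(r)-h(g_i)-\big(1-\chi(r/s)\big)\big(h(x)-h(g_i)\big),$$
where $\tilde E=E$ for $r\ge s$ and
$$\tilde E'(r)=-2r\chi(2r/s)+\big(1-\chi(2r/s)\big)E'(r).$$
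The last term of $\tilde u$ vanishes for $r\le s$, and its gradient is bounded independently of $s$ for $r\le2s$. On the other hand, $E(r)\to\infty$ and $E'(r)\to-\infty$ as $r\to0$. Fix $s<\epsilon/16$ sufficiently small. On $r\le2s$, the function $\phi_i=-\log\tilde u$ then has uniformly bounded first and second derivatives, and $\|\nabla\phi_i\|$ is at least a constant multiple of $r$. Outside that ball, $\tilde u=u$. Hence $\phi_i$ is regular and satisfies (d).

*The boundary.* The following classical estimates are used. On a boundary patch of sufficiently small fixed radius, with an interior reference point $x_*$ at comparable depth,
$$\|u\|_{C^3}\le Cu(x_*),\qquad u\ge C^{-1}u(x_*)D .$$
The first follows from the Carleson and boundary Schauder estimates, and the second from the Harnack inequality and the Hopf barrier [20], [21]. They can be applied to the positive harmonic function $u(x)\cos t$, $|t|<\pi/2$.

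It follows that $\log(u/D)$ has uniformly bounded first and second derivatives near $\partial\Omega$. Interior Harnack and derivative estimates give the same bounds elsewhere outside $r\le2s$. Therefore, throughout $\Omega$,
$$\nabla\phi_i=-\frac{\nabla D}{D}+O(1),\qquad \nabla^2\phi_i=O(D^{-2}).\tag{12}$$
This proves (b).

For (c), take $e=0$ if $D(x)\ge\kappa$. Otherwise project $-\nabla D(x)$ onto the direction space of the grid plane within $\gamma/2$ of $x$, if there is one, and normalize to obtain $e$. For small uniform $\gamma$, one has $-e^{\mathrm T}\nabla D\ge\kappa/2$ within $\gamma/4$ of $x$. Then (12) gives (c) for all the potentials at once. Theorem 1 completes the proof. $\square$

### B. Prescribed Chains of Zones

A *route* is a finite sequence of at least two zones in which consecutive zones share a face. Repetitions are allowed, and the routes of different multicopters are unrelated.

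Put $\beta=\frac12-\epsilon$ and $\mathcal I_c=c+(-\beta,\beta)^d$. On a leg from $c'$ to $c$, the flight region is the box $\operatorname{conv}(\mathcal I_{c'}\cup\mathcal I_c)$. The goal is $c$, and the potential is
$$\phi(x)=\tfrac12\|x-c\|^2+\sum_{k=1}^dW(s_k),\qquad W(s)=\frac{(s-\frac14)_+^4}{\beta-s},\tag{13}$$
where $s_k$ is the distance from $x_k$ to the interval between $c'_k$ and $c_k$. The *destination line* (a plane for $d=3$) is $\{x:(x-c)^{\mathrm T}(c-c')=0\}$.

Each multicopter starts in the cube $\mathcal I_c$ of its first zone. It checks its progress at its own fixed sequence of times tending to infinity. If it is then within $\frac14$ of its destination line, it begins its next leg, or leaves the airspace if the route is finished.

**Theorem 3.** The potentials (13) satisfy Assumption 1 with constants depending only on $d$ and $\epsilon$. Under Assumption 2, for any number of multicopters and any routes, the controller (8) keeps every admissible initial state admissible. In particular, there is no conflict and no departure from a route. From almost every admissible initial state, all routes are completed in finite time.

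*Proof.* Take $\gamma=\epsilon/d$. In a leg's box, all coordinates but one are more than $\epsilon$ from the half-integers, which gives (a). The two terms of
$$\partial_k\phi=x_k-c_k\pm W'(s_k)$$
never have opposite signs. Hence $\|\nabla\phi\|\ge\|x-c\|$, which gives (d). Also $\|\nabla\phi\|\ge W'(s_k)$, and $|W''|\le C(1+W'^2)$ then gives (b).

For every leg, the barrier part of $\partial_k\phi$ can be positive only for $x_k\in\mathbb Z+(\frac14,\beta)$, and negative only for $x_k\in\mathbb Z-(\frac14,\beta)$. Set $e_k=d^{-1/2}$ within $\gamma/4$ of the first set, $e_k=-d^{-1/2}$ within $\gamma/4$ of the second, and $e_k=0$ otherwise. Then $e_k=0$ within $\gamma/2$ of a half-integer. The attractive gradient is bounded, so (c) follows.

A switch occurs inside $\mathcal I_c$, which is contained in the next box. A departure only lowers the loads. Both preserve admissibility, and Lemma 4 preserves it between checks.

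Call the list of remaining multicopters and their current legs a *mode*. Freeze the coordinates of departed multicopters. In each mode, the exceptional set of Lemma 4 has measure zero in the full state space, by Fubini's theorem. Merge all checking times into one sequence. For each finite history of modes, the state at a checking time is given by a composition of flow maps with locally Lipschitz inverses. There are countably many histories. Hence almost every initial state avoids the exceptional sets at time zero and at all checking times.

Only finitely many mode changes are possible. Suppose a multicopter remains after the last one. The state then converges to a critical point with positive semidefinite Hessian. By Lemma 3, some multicopter is within $\gamma/4<\frac14$ of its current goal at the limit. It passes a later check, which is a contradiction. $\square$

### C. Completion Time

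Let $L$ be the total number of legs. Choose an integer
$$N\ge\max\{N_0,\ L,\ V_1(\xi(0)),\ 1/\min_iv_{\mathrm m,i}\},$$
where $N_0$ is a sufficiently large constant depending only on $d,\epsilon,r_{\mathrm s},r_{\mathrm a}$. Suppose the multicopters know $N$ and share a clock. They perform $N^{19}$ rounds, each consisting of three stages:

1. For one time unit, each commands an independent velocity drawn uniformly from $[-\sigma,\sigma]^d$, where $\sigma=N^{-26}$.
2. For $N$ time units, each applies (8).
3. Each checks its destination line.

Any multicopter remaining afterwards continues without dither.

**Theorem 4.** In the setting of Theorem 3, this scheme preserves admissibility from every admissible initial state. With probability at least $1-e^{-\mu N/2}$, all routes are completed by time $2N^{20}$.

*Proof.* Lemma 3 is combined with the two-trajectory argument of Jin et al. [22]. Note that $M\le N$ and that all terms of (5) are now nonnegative.

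*Bounds on the potential.* A switch does not increase the barrier in (13), and raises the quadratic term by at most $d$. A departure does not raise $V_1$.

If $V_1\le(d+2)N$, every barrier denominator is at least a constant multiple of $1/N$. This remains true within distance $N^{-2}$ of the state. Each multicopter interacts with a bounded number of others. For large $N_0$, the first three derivatives of $V_1$ therefore have norm at most $N^6$ on that neighborhood.

A dither consequently stays in $\mathcal X$ and raises $V_1$ by at most $N^6\sigma\sqrt{dM}\le N^{-19}$. By induction, $V_1\le(d+1)N+1$ throughout, which proves admissibility.

*Progress in one round.* Let a round begin at $x$, with some multicopter remaining. Let $\mathcal B$ be the ball of radius $N^{-8}$ about $x$. The dither moves the state by less than half this radius. If stage 2 leaves $\mathcal B$, then (11) and the Cauchy–Schwarz inequality show that it lowers $V_1$ by at least $N^{-17}/4$.

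If $\|\nabla V_1(x)\|>2N^{-2}$, the speed is at least $N^{-2}$ throughout $\mathcal B$. The same decrease then holds whether or not the state leaves.

Suppose instead that $\|\nabla V_1(x)\|\le2N^{-2}\le\mu$. At the start of a round, every multicopter is more than $\frac14$ from its current destination line. By Lemma 3, the least eigenvalue $-\omega$ of $Q=\nabla^2V_1(x)$ therefore satisfies $\omega>\mu$. Let $q$ be a corresponding unit eigenvector. On $\mathcal B$ the controller is unsaturated, and $\|\nabla^2V_1-Q\|\le N^{-2}$.

Consider two stage-2 trajectories that stay in $\mathcal B$ and initially differ by $sq$, with $s>0$. Their difference satisfies $\dot z=-(Q+Y(t))z$, where $\|Y(t)\|\le N^{-2}$. Variation of constants and Grönwall's inequality give
$$\|z(N)-se^{\omega N}q\|\le se^{\omega N}(e^{1/N}-1)\le\tfrac12se^{\omega N}.$$
Since $\|z(N)\|\le2N^{-8}$, it follows that $s\le4N^{-8}e^{-\mu N}$.

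Thus the dithers for which the trajectory stays in $\mathcal B$ occupy at most this length on every line parallel to $q$. The projected area of the dither cube along $q$, divided by its volume, is at most $\sqrt{dM}/(2\sigma)$. The conditional probability of staying is therefore at most $N^{19}e^{-\mu N}$.

*Conclusion.* With probability at least $1-N^{38}e^{-\mu N}\ge1-e^{-\mu N/2}$, stage 2 lowers $V_1$ by at least $N^{-17}/4$ in every round with a multicopter remaining. If there were $N^{19}$ such rounds, the total decrease would be at least $N^2/4$. This exceeds the available $(d+1)N+1$. Hence all routes are completed by time $N^{19}(N+1)\le2N^{20}$. $\square$

### D. Discussion

For a fixed ratio $r_{\mathrm a}/r_{\mathrm s}$, Assumption 2 permits zones of side proportional to $r_{\mathrm s}$. Theorem 2 allows one multicopter per zone, and Theorems 3–4 allow $2d+2$. The fleet can therefore be a constant multiple of $\mathrm{Vol}/r_{\mathrm s}^d$, where $\mathrm{Vol}$ is the volume of the airspace. No controller can improve this order, because the safety balls are disjoint. A passage one zone wide suffices for two-way traffic, however many multicopters queue for it.

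The constant $r_0$ is extremely small, and the exponent in Theorem 4 has not been optimized. The results establish feasibility and scaling, and no simulations or flight tests are reported. Exact measurements and a common zone map are assumed. The theorems concern finite fleets and finite routes, and do not exclude starvation of an individual multicopter under unending inflow.

## V. Conclusions

A finite-range potential has been constructed that excludes both stable jams and gridlock in zones-based airspace, provided the zones are a sufficiently large constant multiple of the vehicle scale. A load-preserving rotation destabilizes close clusters in a zone of greatest pressure, and a ridge leaves at most one multicopter resting partway across each face. Such a zone cannot be filled by multicopters still en route. This gives almost-global arrival within the admissible set, among obstacles and along arbitrary routes, with an interaction law independent of the size of the fleet and the airspace.
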